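\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\uN}{\underline{N}}

\begin{document}
\title{Bent Until Broken: A Cubic Law for Calibrating Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Credible intervals from variational Bayes (VB) are often too short. A popular remedy raises the likelihood to a fraction $\omega$ and tunes $\omega$ until frequentist coverage is restored. We determine when this is possible, in the regime where the undercoverage is severe. Let $\omega_*\to0$ be the ratio of the VB variance to the efficient sampling variance of the parameter of interest. The parameter is estimable once $n\omega_*\to\infty$. We prove that, for generic priors, fractional VB can attain nominal coverage if and only if $n\omega_*^3$ exceeds an explicit constant. The result comes from an exact formula for the best coverage attainable by any data-driven choice of $\omega$, and this best coverage tends to zero when $n\omega_*^3\to0$. In a Gaussian location mixture with $K$ components at separation $\Delta$, the exact posterior gives valid intervals for the weights from $\Delta^{-(4K-2)}$ observations, up to logarithms, whereas fractional VB needs $\Delta^{-(12K-6)}$. No conjugate prior closes this gap, and the sample splitting bootstrap does not detect it. We also show that tempering only the last update of an ordinary VB run gives nominal coverage and efficient length as soon as $n\omega_*\to\infty$.
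\end{abstract}

\noindent{\it Keywords:} Variational Bayes, fractional posterior, credible interval calibration, missing information, Gaussian mixture

\section{Introduction}

Variational Bayes (VB) replaces posterior sampling by optimization, and it is a standard way to fit mixtures and other latent variable models. Its speed comes from treating the parameters and the latent variables as independent. The resulting posterior is as concentrated as if the latent variables had been observed \citep{wt}.

This is a serious problem for uncertainty quantification. If the data retain only a fraction $\omega_*$ of the complete-data information about a parameter, the VB interval is too short by a factor $\sqrt{\omega_*}$. \citet{ll} proposed to ``bend'' the likelihood by a power $\omega$ and to select $\omega$ by resampling, building on \citet{sm} and \citet{ypb}. They also raised the question of how far a variational posterior can be bent, and which ones can be mended. Their theory holds the data distribution fixed and assumes that a calibrating fraction exists. It does not say how many observations are needed when $\omega_*$ is small, which is where a correction matters most.

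In this paper we answer that question. Tempering has two effects. It widens the interval by $\omega^{-1/2}$, and it multiplies by $\omega^{-1}$ the pull of the prior and of the variational entropy on the center. Weak information requires a small $\omega$, and it also makes the center easy to move. At $\omega=\omega_*$, where the width is right, the center has moved by about $(n\omega_*^3)^{-1/2}$ standard errors. Decreasing $\omega$ further moves the center faster than it widens the interval. We obtain three results.

First, we find the exact ceiling on the coverage of fractional VB over all rules for selecting $\omega$ (Theorems~\ref{thm:cover} and~\ref{thm:ceiling}). It is a function of one index, which is generically a constant multiple of $(n\omega_*^3)^{-1/2}$. A $95\%$ interval can then be calibrated if and only if the index is at most about $0.584$.

Second, we verify the assumptions for Gaussian mixtures with any number of overlapping components, with known or unknown variances (Theorems~\ref{thm:mix} and~\ref{thm:global}). With two components of known variance and a generic prior, the exact posterior is valid and fractional VB cannot be calibrated throughout $\Delta^{-6}\log^4n\ll n\ll\Delta^{-18}$.

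Third, the loss is avoidable. Freezing the latent factors before tempering gives valid and efficient intervals down to the estimability threshold, from a single VB run (Theorem~\ref{thm:frozen}).

Section~\ref{sec:prelim} reviews fractional VB and identifies the force on its center. Section~\ref{sec:method} describes the two ways of tempering and related work. Section~\ref{sec:theory} gives the general theory, and Section~\ref{sec:ex} applies it to two mixture models. Section~\ref{sec:disc} is a discussion, and Section~\ref{sec:proof} contains the proofs.

\section{Preliminaries on Fractional Variational Bayes}\label{sec:prelim}

Let $X_1,\dots,X_n$ be i.i.d.\ observations with latent variables $Z_1,\dots,Z_n$, joint density $p(x,z\mid\theta)$ and prior $p_0$. Write $\ell=\sum_i\ell_i$ for the observed-data log-likelihood. Credible intervals are equal-tailed with level $1-\alpha$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_\circ=\Phi^{-1}(1-\alpha/2)$.

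\subsection{Basic Fractional VB}

Fractional VB \citep{ypb,ll} maximizes
\[
\ELBO_\omega(q)=\omega\sum_{i=1}^n\E_q\{\log p(X_i,Z_i\mid\theta)-\log q_i(Z_i)\}-\KL(q_\theta\,\|\,p_0)
\]
over $q=q_\theta\prod_iq_i$. The coordinate ascent updates are
\begin{equation}\label{cavi}
q_i(z)\propto\exp\{\E_{q_\theta}\log p(X_i,z\mid\theta)\},\qquad
q_\theta(\theta)\propto p_0(\theta)\exp\Big\{\omega\sum_i\E_{q_i}\log p(X_i,Z_i\mid\theta)\Big\}.
\end{equation}
We call any fixed point of \eqref{cavi} an \emph{$\omega$-fit}. Throughout, $N=n\omega$.

\subsection{What Tempering Does to the Center}

Suppose that $p(x,z\mid\eta)=\exp\{\eta^\top T(x,z)-A(\eta)\}$ is a regular minimal exponential family, and that $p_0$ is a positive $C^2$ probability density in $\eta$. The \emph{center} of a fit is $\E_q\eta$. For $\tau$ in the range of $\nabla A$, put $\eta_\tau=(\nabla A)^{-1}(\tau)$ and
\[
q_{N,\tau}(\eta)\propto p_0(\eta)e^{N\{\eta^\top\tau-A(\eta)\}},\qquad
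g_N(\tau)=N\{\nabla A(\E_{q_{N,\tau}}\eta)-\tau\}.
\]
Also let $\bar\tau(\eta)=n^{-1}\sum_i\E\{T(X_i,Z_i)\mid X_i,\eta\}$ and
\begin{equation}\label{R}
R=\log p_0-\tfrac12\log\det\nabla^2A .
\end{equation}
The function $R$ is the log density of the prior relative to the complete-data Jeffreys measure, so it does not depend on the parametrization.

\begin{prop}\label{prop:center}
If $\bar\tau(\eta)$ lies in the range of $\nabla A$, then $\eta$ is the center of an $\omega$-fit if and only if
\[
\omega\nabla\ell(\eta)+g_N(\bar\tau(\eta))=0 .
\]
Each $g_N$ is continuous. As $N\to\infty$, uniformly for $\tau$ in compact sets, $g_N(\tau)\to\nabla R(\eta_\tau)$ and the law of $\sqrt N(\eta-\eta_\tau)$ under $q_{N,\tau}$ converges to $\mathrm N(0,\nabla^2A(\eta_\tau)^{-1})$.
\end{prop}

Thus the center behaves like a stationary point of $\ell+R/\omega$. The second term of \eqref{R} comes from the variational entropy and is present even under a flat prior.

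\section{Two Ways to Bend}\label{sec:method}

\subsection{Strategy I: Refitted Tempering}

The usual approach runs \eqref{cavi} to convergence at each candidate fraction and reports one of the fits. A \emph{selection rule} is any measurable, possibly randomized, map from the data to a fraction $\hat\omega$ and an $\hat\omega$-fit. The rules of \citet{ll} split the sample in half. They compute the proportion $\hat c(\omega)$ of $B$ bootstrap resamples of the second half whose $\omega$-VB interval contains the $\omega$-VB posterior mean from the first half, and they seek $\hat c(\omega)\approx1-\alpha$. Our ceiling applies to every selection rule.

\subsection{Strategy II: Frozen Tempering}

The alternative is to keep $\omega$ out of the iteration. Let $H(\eta)$ be the parameter of interest.

\begin{alg}[Frozen tempering]\label{alg}\mbox{}
\begin{enumerate}
\item Run \eqref{cavi} with $\omega=1$. Let $\hat\eta$ be the center and $\hat\tau=\bar\tau(\hat\eta)$.
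\item Store $\hat I=\sum_i\nabla\ell_i(\hat\eta)\nabla\ell_i(\hat\eta)^\top$, where $\nabla\ell_i(\hat\eta)=\E_{q_i}T(X_i,Z_i)-\nabla A(\hat\eta)$.
\item Given $H$, report its credible interval under $q_{n\hat\omega,\hat\tau}$, where
\[
\hat\omega=\frac{\nabla H(\hat\eta)^\top\{n\nabla^2A(\hat\eta)\}^{-1}\nabla H(\hat\eta)}{\nabla H(\hat\eta)^\top\hat I^{-1}\nabla H(\hat\eta)} .
\]
\end{enumerate}
\end{alg}

The first two steps do not depend on $H$. The third is one global update in \eqref{cavi}.

\subsection{Related Literature}

Concentration of tempered variational posteriors is studied by \citet{ar} and \citet{ypb}, and their Gaussian limits by \citet{am}. Recent rules for selecting a learning rate include those of \citet{sug} and \citet{tan}. Two papers are closest to our mechanism. \citet{ray} allow the power to vanish in a fixed regular model and study its effect on the posterior mean. \citet{zr} find that the predictive mean and variance of wide variational linear networks call for different temperature scalings. We are not aware of an earlier bound on coverage over all choices of the fraction, or of the cubic threshold.

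The Laplace expansion behind Proposition~\ref{prop:center} is classical \citep{lin}. The offset that VB applies to Dirichlet counts was noted by \citet{asu}. The exceptional Dirichlet parameter in Section~\ref{sec:ex} also marks a transition in the VB free energy of overfitted mixtures \citep{ww}; see \citet{wl} for recent work on such transitions. Moment methods for overlapping mixtures, and the associated estimation thresholds, are due to \citet{hp}, \citet{hk} and \citet{wy}; see also \citet{ngu}. The fraction of observed information goes back to \citet{dlr}.

In a fixed regular model, Algorithm~\ref{alg} agrees to first order with the linear response, sandwich and weighted bootstrap corrections of \citet{gbj}, \citet{wm} and \citet{hy}. Its variance formula is not new. What we add is its validity all the way down to the estimability threshold.

\section{Theoretical Results}\label{sec:theory}

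We let the true distribution depend on $n$. Let $\cN\subset\R^J$ be a fixed closed ball centered at $\xi^*$. Let $\xi\mapsto\theta_n(\xi)$ be a smooth chart of the parameter space on $\cN$, with true value $\theta_n(\xi^*)$. Derivatives of $\ell$ are now taken in $\xi$. The parameter of interest is a fixed $C^1$ function $h(\xi)$.

\begin{assump}[Weak information]\label{a1}
There are positive definite matrices $D=D_n$ and numbers $\lambda=\lambda_n\to0$, with $n\lambda\to\infty$ and $\lambda^{1/2}D^{-1}\to\Gamma$, such that
\[
G_n:=n^{-1/2}D^{-1}\nabla\ell(\xi^*)\Rightarrow\mathrm N(0,I),\qquad
\sup_{\cN}\big\|n^{-1}D^{-1}\nabla^2\ell\,D^{-1}+I\big\|\overset P\to0 .
\]
\end{assump}

\begin{rmk}
Here $D^2$ is the information per observation, and $\lambda$ is its scale in the weakest directions. The likelihood need not be close to quadratic in the original parameters, and in mixtures it generally is not.
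\end{rmk}

Fix a cutoff $\uN=\uN_n\to\infty$ with $\uN=o(n\lambda)$, and let $\Omega_n=[\uN/n,1]$. A fit is \emph{local} if its fraction lies in $\Omega_n$ and its center lies in $\cN$.

\begin{assump}[Fractional fits]\label{a2}
There are $\kappa\in\{0,1\}$, $b_n\in(0,1]$ and continuous maps $\delta:\cN\to\R^J$ and $v:\cN\to(0,\infty)$ for which the following hold with probability tending to one. The errors are uniform in $\omega\in\Omega_n$ and $\xi\in\cN$.
\begin{enumerate}
\item[(a)] The point $\xi$ is the center of an $\omega$-fit if and only if $\omega\nabla\ell(\xi)+Q_\omega(\xi)=0$, where $Q_\omega$ is continuous and $Q_\omega(\xi)=b_nN^{-\kappa}\{\delta(\xi)+o_P(1)\}$.
\item[(b)] The interval for $h$ from such a fit has endpoints $h(\xi)\pm N^{-1/2}\{z_\circ\sqrt{v(\xi)}+o_P(1)\}$.
\end{enumerate}
\end{assump}

The typical case is $\kappa=0$ and $b_n=1$, as the next result shows.

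\begin{prop}\label{prop:E}
In the setting of Proposition~\ref{prop:center}, write the chart as $\eta_n(\xi)$. Suppose that
\begin{equation}\label{E}
\eta_n\to\eta_\infty\ \text{in }C^1(\cN),\qquad
\sup_{\cN}\|\bar\tau(\eta_n)-\nabla A(\eta_n)\|\overset P\to0,\qquad h=H\circ\eta_n,
\end{equation}
where $\eta_\infty$ takes values in the natural parameter space and $H$ is $C^1$ with $\nabla H\ne0$. Then Assumption~\ref{a2} holds for every cutoff, with $\kappa=0$, $b_n=1$, $\delta=\nabla(R\circ\eta_\infty)$ and $v=\{\nabla H^\top(\nabla^2A)^{-1}\nabla H\}\circ\eta_\infty$.
\end{prop}

\begin{assump}[Nondegeneracy]\label{a3}
We have $\sigma:=\|\Gamma\nabla h(\xi^*)\|>0$ and $\rho:=\nabla h(\xi^*)^\top\Gamma^2\delta(\xi^*)\ne0$. With $v_*=v(\xi^*)$, the ball $\cN$ is small enough that $\nabla h(\xi')^\top\Gamma^2\delta(\xi)/\rho\ge1/2$ and $v(\xi)\le2v_*$ for all $\xi,\xi'\in\cN$.
\end{assump}

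\begin{rmk}
The first condition says that $h$ depends on a weak direction, and the second says that the pull moves $h$. The cutoff and the ball exclude fits that do not concentrate or that are inconsistent for $\xi^*$. Theorem~\ref{thm:global} removes the restriction to $\cN$ for ELBO maximizers in location mixtures.
\end{rmk}

Define the efficient standard error, the width-matching fraction, the relative width and the \emph{drift index} by
\begin{equation}\label{defs}
s_n=\frac{\sigma}{\sqrt{n\lambda}},\qquad
\omega_*=\frac{\lambda v_*}{\sigma^2},\qquad
u(\omega)=\sqrt{\frac{\omega_*}{\omega}},\qquad
t_n=\frac{b_n|\rho|}{s_n\lambda(n\omega_*)^{1+\kappa}} .
\end{equation}
With $\gamma=2+2\kappa$, put
\[
C_t(u)=\Phi(z_\circ u-tu^\gamma)-\Phi(-z_\circ u-tu^\gamma),\qquad M(t)=\sup_{u>0}C_t(u),\qquad M(\infty)=0 .
\]

\begin{thm}[Coverage of fractional VB]\label{thm:cover}
Let Assumptions~\ref{a1}--\ref{a3} hold and $t_n\to t\in[0,\infty]$.
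\begin{enumerate}
\item[(i)] Suppose $t<\infty$ and $u(\hat\omega)\to u\in(0,\infty)$ in probability. A local $\hat\omega$-fit exists with probability tending to one. For any choice of such a fit, the interval has length $2z_\circ us_n\{1+o_P(1)\}$ and its coverage tends to $C_t(u)$.
\item[(ii)] Suppose $t>0$. The probability that some local fit covers $h(\xi^*)$ has upper limit at most $\Phi\{\sup_{u>0}(z_\circ u-tu^\gamma)\}$, read as $1/2$ when $t=\infty$.
\item[(iii)] Suppose $t=\infty$. For each $u_0>0$, the probability that some local fit with $u(\omega)\ge u_0$ covers $h(\xi^*)$ tends to zero.
\end{enumerate}
\end{thm}

Parts (ii) and (iii) bind even a user who chooses $\omega$ after being told the true value. To assess rules without that knowledge, we average over true values within $S$ standard errors of $\xi^*$. Let $\PP_\zeta$ be the law of the data at
\[
\xi_\zeta=\xi^*+\zeta\,n^{-1/2}D^{-1}\Gamma\nabla h(\xi^*)/\sigma,\qquad\text{so that}\qquad h(\xi_\zeta)=h(\xi^*)+s_n\{\zeta+o(1)\}.
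\]

\begin{thm}[Coverage ceiling]\label{thm:ceiling}
Under the conditions of Theorem~\ref{thm:cover}, every sequence of selection rules, even one that depends on $\xi^*$, satisfies
\begin{equation}\label{ceiling}
\limsup_{S\to\infty}\ \limsup_{n\to\infty}\ \frac1{2S}\int_{-S}^S\PP_\zeta\{\text{the selected fit is local and covers }h(\xi_\zeta)\}\,d\zeta\le M(t).
\end{equation}
For $0<t<\infty$, a deterministic fraction attains equality. The function $M$ is continuous and decreases strictly from $M(0)=1$ to $M(\infty)=0$.
\end{thm}

The same bound then holds for the worst-case coverage over $|\zeta|\le S$. Say that VB is \emph{mendable} if some rule makes the left side of \eqref{ceiling} at least $1-\alpha$. Let $t_\alpha$ solve $M(t_\alpha)=1-\alpha$.

\begin{cor}[Cubic law]\label{cor}
Under the conditions of Theorem~\ref{thm:cover}, VB is mendable if and only if $t\le t_\alpha$. When $\kappa=0$ and $b_n=1$, this reads
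\[
\lim_{n\to\infty}n\omega_*^3\ \ge\ \frac{\rho^2v_*}{\sigma^4t_\alpha^2},
\]
and nominal coverage at the efficient width $u=1$ is attained if and only if $n\omega_*^3\to\infty$.
\end{cor}

\begin{rmk}
For $\kappa=0$, the function $z_\circ u-tu^2$ is maximized at $u=z_\circ/(2t)$. Hence
\[
\Phi\Big(\frac{z_\circ^2}{4t}\Big)-\Phi\Big(-\frac{3z_\circ^2}{4t}\Big)\le M(t)\le\Phi\Big(\frac{z_\circ^2}{4t}\Big),
\]
which gives $t_{0.05}\approx0.584$.
\end{rmk}

Frozen tempering needs no condition on $t_n$.

\begin{thm}[Validity of frozen tempering]\label{thm:frozen}
Suppose that Assumption~\ref{a1} and the conditions of Proposition~\ref{prop:E} hold, that $\sigma>0$, and that
\begin{equation}\label{outer}
\sup_{\cN}\Big\|n^{-1}D^{-1}\sum_i\nabla\ell_i\nabla\ell_i^\top D^{-1}-I\Big\|\overset P\to0 .
\end{equation}
A local $1$-fit exists with probability tending to one. Applied to any such fit, Algorithm~\ref{alg} gives $\hat\omega/\omega_*\overset P\to1$, length $2z_\circ s_n\{1+o_P(1)\}$, and coverage tending to $1-\alpha$ under every $\PP_\zeta$.
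\end{thm}

\section{Two Examples: Gaussian Location and Location--Scale Mixtures}\label{sec:ex}

Fix $K\ge2$, positive weights $\pi_k^*$ and atoms $a_1^*<\dots<a_K^*$. The data follow
\[
\sum_{k=1}^K\pi_k^*\,\mathrm N(\Delta a_k^*,1),\qquad\Delta=\Delta_n\to0 .
\]
The parameter of interest is a weight $\pi_k$, and components are labeled by increasing mean.

\subsection{Models and Thresholds}

In the \emph{location} model the variances are known to be one. The priors are $\pi\sim\mathrm{Dir}(\alpha_0,\dots,\alpha_0)$ and, independently, $\mu_k\sim\mathrm N(m_0,\beta_0^{-1})$, where $\beta_0=0$ denotes the flat prior. In the \emph{location--scale} model each component has an unknown mean and precision with a proper normal--gamma prior. This is the univariate case of the mixture model in \citet{ll}. Put $\nu=2$ in the first model and $\nu=3$ in the second, and let $J=\nu K-1$.

Write component $k$ as $\mathrm N(\Delta a_k,1+\Delta^2w_k)$, with $w_k\equiv0$ in the location model. The chart is $\xi=(\xi_1,\dots,\xi_J)$, where
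\begin{equation}\label{chart}
\sum_k\pi_k\exp(a_ky+w_ky^2/2)=\sum_{j\ge0}\xi_jy^j/j! .
\end{equation}
With $P(y)=\prod_k(y-a_k^*)$, define
\[
c_k=\operatorname*{Res}_{y=a_k^*}P(y)^{-\nu},\qquad d_k=P'(a_k^*)^{-2}.
\]

\begin{thm}\label{thm:mix}
Suppose $n\Delta^{2J}\to\infty$. In both models, \eqref{chart} is a chart on a small ball $\cN$. Assumption~\ref{a1} and \eqref{outer} hold with
\[
D=\mathrm{diag}(\Delta^j/\sqrt{j!})_{j\le J},\qquad\lambda=\Delta^{2J}/J!,\qquad\Gamma=e_Je_J^\top .
\]
For $h=\pi_k$, condition \eqref{E} holds, and Assumption~\ref{a2} holds with $v=\pi_k(1-\pi_k)$ and the entries of Table~\ref{tab}, provided $\uN b_n\to\infty$. Moreover, $\sigma=|c_k|$ and $\rho=c_k\delta_J(\xi^*)$.
\end{thm}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
Prior & $\kappa$ & $b_n$ & $\delta_J(\xi^*)$ & Critical $n$ & $K=2$\\
\midrule
\multicolumn{6}{l}{\emph{Location model, $J=2K-1$}}\\
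$\alpha_0\ne1$ & 0 & 1 & $(\alpha_0-1)\sum_lc_l/\pi_l^*$ & $\Delta^{-6J}$ & $\Delta^{-18}$\\
$\alpha_0=1,\ \beta_0>0,\ m_0\ne0$ & 0 & $\Delta$ & $\beta_0m_0\sum_ld_l/\pi_l^*$ & $\Delta^{-6J+2}$ & $\Delta^{-16}$\\
$\alpha_0=1,\ \beta_0>0,\ m_0=0$ & 0 & $\Delta^2$ & $-\beta_0\sum_la_l^*d_l/\pi_l^*$ & $\Delta^{-6J+4}$ & $\Delta^{-14}$\\
$\alpha_0=1,\ \beta_0=0$ & 1 & 1 & $-\frac1{12}\sum_lc_l/\pi_l^{*2}$ & $\Delta^{-10J/3}$ & $\Delta^{-10}$\\
\midrule
\multicolumn{6}{l}{\emph{Location--scale model, $J=3K-1$}}\\
$\alpha_0\ne3/2$ & 0 & 1 & $(\alpha_0-\frac32)\sum_lc_l/\pi_l^*$ & $\Delta^{-6J}$ & $\Delta^{-30}$\\
\bottomrule
\end{tabular}
\caption{The critical $n$ is the order at which $t_n\asymp1$. The estimability threshold on $\cN$ is $\Delta^{-2J}$, which for $K=2$ is $\Delta^{-6}$ in the location model and $\Delta^{-10}$ in the location--scale model.}\label{tab}
\end{table}

\begin{rmk}
We always have $c_1\ne0$, because every derivative of $\prod_{l>1}(a_l^*-y)^{-\nu}$ is positive at $a_1^*$. Each listed $\delta_J$ is then a nonzero rational function on the simplex. So Assumption~\ref{a3} holds for $\pi_1$, and for any $\pi_k$ with $c_k\neq0$, outside a null set of true weights. The first four rows exhaust the Dirichlet--normal priors of the location model. The fourth is the complete-data Jeffreys prior, and even it leaves a polynomial gap.
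\end{rmk}

\begin{rmk}
Take the location model with $K=2$, $a_2^*-a_1^*=1$, $\alpha_0\neq1$ and $\pi_1^*=\pi\ne1/2$. Then
\[
s_n^2=\frac{24}{n\Delta^6},\qquad
t_n=\frac{24^{3/2}\,|\alpha_0-1|\,|1-2\pi|}{\pi^2(1-\pi)^2\sqrt n\,\Delta^9}.
\]
For $\pi=0.65$ and $\alpha_0=1/2$, these leading-order formulas give a standard error of $0.05$ at $n=9600\,\Delta^{-6}$. They give mendability at the $95\%$ level only from $n\approx3.4\times10^5\Delta^{-18}$.
\end{rmk}

\subsection{Global Maximizers and the Exact Posterior}

\begin{thm}\label{thm:global}
Consider the location model with $\alpha_0\ne1$, $\beta_0>0$, $c_k\ne0$ and $\sum_lc_l/\pi_l^*\ne0$. Suppose $n\lambda/(\log n)^{2K}\to\infty$.
\begin{enumerate}
\item[(i)] The exact posterior interval for $\pi_k$ has length $2z_\circ s_n\{1+o_P(1)\}$ and coverage tending to $1-\alpha$.
\item[(ii)] Let $\omega_n\in\Omega_n$ satisfy $n\omega_n\lambda/(\log n)^{2K}\to\infty$. With probability tending to one, every global maximizer of $\ELBO_\omega$ with $\omega\in[\omega_n,1]$ is local.
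\item[(iii)] With probability tending to one, simultaneously for all $\omega\in\Omega_n$, every global maximizer whose $K$ weight intervals all cover is local.
\end{enumerate}
\end{thm}

Part (ii) covers $\omega=1$, and it covers $\omega\asymp\omega_*$ when $t<\infty$. Our positive results therefore hold for the global maximizer. By part (iii), the upper bounds of Section~\ref{sec:theory} apply to its joint coverage of the weights with no restriction on the center. When $K=2$, joint coverage is just coverage of $\pi_1$. The cutoff may grow arbitrarily slowly, and beta intervals do not shrink when $N$ is bounded. Hence, if $n\lambda^3\to0$, every choice of fraction that gives shrinking intervals has average joint coverage zero in the sense of \eqref{ceiling}, although the exact posterior is valid.

The sample splitting bootstrap gives no warning of this.

\begin{prop}\label{prop:boot}
In the setting of Theorem~\ref{thm:global}, suppose $n\lambda^2\to\infty$. Fix $u>0$ and compute $\hat c$ from local fits. As $n,B\to\infty$,
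\[
\hat c(\omega_*/u^2)\Rightarrow\Phi(\sqrt2\,G+z_\circ u)-\Phi(\sqrt2\,G-z_\circ u),\qquad G\sim\mathrm N(0,1).
\]
\end{prop}

\begin{rmk}
The limit does not involve $t$. For large $u$ it is close to one with high probability, even when the true coverage tends to zero. The limit is also random. It arises already for a normal mean with a flat prior and $\omega_*=1$, where the standardized difference of the two half-sample means is $\sqrt2\,G$. The convergence of $\hat c$ to the true coverage stated in Theorem~1 of \citet{ll} thus fails in that model, and we do not use it.
\end{rmk}

\section{Discussion}\label{sec:disc}

Calibrating VB by refitting a tempered likelihood generically cubes the sample size needed for inference. Better rules for selecting the fraction cannot help, but tempering after convergence removes the loss. The index can also be checked in practice. When $t<\infty$, Lemma~\ref{lem:disp} below shows that the fitted values of $h$ at $\omega=1$ and at $\omega=\omega_*$ differ by $t+o_P(1)$ standard errors.

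Our results are asymptotic and concern priors that do not change with $\omega$. The examples are univariate, and we prove the global statements only for the location model with $\alpha_0\ne1$. Multivariate mixtures and factor models, whose weak directions have a more complicated geometry, are natural next cases.

\section{Proof}\label{sec:proof}

Constants $c,C>0$ do not depend on $n$ or $\omega$ and may change from line to line.

\begin{proof}[Proof of Proposition~\ref{prop:center}]
The complete-data log density is linear in $\eta$, apart from a term free of $z$. So the first update in \eqref{cavi} is $q_i=p(\cdot\mid X_i,\eta)$, where $\eta$ is the center, and the second is $q_{N,\bar\tau(\eta)}$. As $\nabla A$ is injective, the fixed point condition is $\nabla A(\eta)=\bar\tau+g_N(\bar\tau)/N$. Fisher's identity $\nabla\ell(\eta)=n\{\bar\tau(\eta)-\nabla A(\eta)\}$ gives the first claim.

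For $\tau$ in a compact set, the concave function $\eta^\top\tau-A(\eta)$ lies below its maximum by at least $c\min(\|\eta-\eta_\tau\|^2,\|\eta-\eta_\tau\|)$. This gives continuity of $g_N$ by dominated convergence. Put $y=\sqrt N(\eta-\eta_\tau)$. Since $p_0$ is integrable, the region $\|y\|>\log N$ contributes less than any power of $1/N$ to the mass and to the first moment. On its complement the density of $y$ is proportional to
\[
e^{-y^\top\nabla^2A\,y/2}\Big[1+N^{-1/2}\Big\{y^\top\nabla\log p_0-\tfrac16\nabla^3A[y,y,y]\Big\}+O\Big(\frac{\log^6N}{N}\Big)\Big],
\]
with derivatives evaluated at $\eta_\tau$. This gives the normal limit. The formula for Gaussian fourth moments gives $\E y=N^{-1/2}(\nabla^2A)^{-1}\nabla R+o(N^{-1/2})$. Expanding $\nabla A$ at $\eta_\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:E}]
With probability tending to one, all values $\bar\tau(\eta_n(\xi))$ lie in a fixed compact subset of the range of $\nabla A$. Multiply the equation of Proposition~\ref{prop:center} by the invertible transposed Jacobian $\eta_n'(\xi)^\top$. This gives (a), with $Q_\omega=\eta_n'^\top g_N(\bar\tau(\eta_n))$. The center of a fit is $\eta_{\bar\tau}+O(1/N)$, so the normal limit and the delta method give (b).
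\end{proof}

\begin{lem}\label{lem:disp}
Under Assumptions~\ref{a1} and~\ref{a2}, uniformly over local fits, the center satisfies
\begin{equation}\label{disp}
\xi-\xi^*=\frac{\Gamma G_n+o_P(1)}{\sqrt{n\lambda}}+\epsilon_\omega\{\Gamma^2\delta(\xi)+o_P(1)\},\qquad\epsilon_\omega=\frac{b_n}{\lambda N^{1+\kappa}} .
\end{equation}
If $\epsilon_\omega\to0$ uniformly on a subset of $\Omega_n$, then with probability tending to one a local fit exists at every fraction in that subset.
\end{lem}

\begin{proof}
Put $y=\sqrt nD(\xi-\xi^*)$. Integrating the Hessian along a segment gives $n^{-1/2}D^{-1}\nabla\ell(\xi)=G_n-\{I+E(\xi)\}y$, where $E$ is continuous and $\sup_{\cN}\|E\|=o_P(1)$. The fixed point equation becomes
\begin{equation}\label{fp}
y=G_n-E(\xi)y+\omega^{-1}n^{-1/2}D^{-1}Q_\omega(\xi).
\end{equation}
Invert $I+E$, multiply by $n^{-1/2}D^{-1}$ and use $\lambda^{1/2}D^{-1}\to\Gamma$ to obtain \eqref{disp}.

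With probability tending to one, $\|E\|\le1/2$ and the last term of \eqref{fp} has norm at most $C\epsilon_\omega\sqrt{n\lambda}$. Consider the ball of radius $2(\|G_n\|+C\epsilon_\omega\sqrt{n\lambda})$ in $y$. On it $\|\xi-\xi^*\|=o_P(1)$, so it lies inside $\cN$. The right side of \eqref{fp} maps this ball into itself, and Brouwer's theorem gives a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Replacing $h$ by $-h$ if necessary, assume $\rho>0$. Let $W=\nabla h(\xi^*)^\top\Gamma G_n/\sigma$, so that $W\Rightarrow\mathrm N(0,1)$. For $u=u(\omega)$, definition \eqref{defs} gives
\[
\epsilon_\omega=s_nt_nu^\gamma/\rho,\qquad N^{-1/2}=s_nu/\sqrt{v_*}.
\]
Consider a family of local fits on which $u$ and $t_nu^\gamma$ are uniformly $O_P(1)$. By \eqref{disp}, their centers converge uniformly to $\xi^*$. By the mean value theorem and Assumption~\ref{a2}(b), their endpoints are
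\begin{equation}\label{ends}
h(\xi^*)+s_n\{W+t_nu^\gamma\pm z_\circ u+o_P(1)\}.
\end{equation}
Together with the existence part of Lemma~\ref{lem:disp}, this proves (i).

For an arbitrary local fit, \eqref{disp} and Assumption~\ref{a3} show that the lower endpoint is at least
\[
h(\xi^*)+s_n\{t_nu^\gamma/3-2z_\circ u-C(1+\|G_n\|)\},
\]
uniformly and with probability tending to one. Suppose $t>0$ and fix $S\ge0$. If the interval contains a point below $h(\xi^*)+(S+1)s_n$, then $t_nu^\gamma/3-2z_\circ u\le S+1+C(1+\|G_n\|)$. Since $\gamma\ge2$, both $u$ and $t_nu^\gamma$ are uniformly $O_P(1)$ on this family of fits, and \eqref{ends} applies to it.

In particular, coverage of $h(\xi^*)$ implies $W\le z_\circ u-t_nu^\gamma+o_P(1)$, which proves (ii). If $t=\infty$, then $t_nu^\gamma=O_P(1)$ forces $u=o_P(1)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling} and Corollary~\ref{cor}]
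The function $C_t(u)$ is jointly continuous and strictly decreasing in $t$. It tends to zero as $u\to0$ or $u\to\infty$, uniformly over $t\ge t_0>0$. So for $t>0$ the supremum is attained, and $M$ is continuous and strictly decreasing. Also $C_t\to0$ locally uniformly as $t\to\infty$, so $M(t)\to0$. Letting $t\to0$ at a large fixed $u$ gives $M(t)\to1$.

The bound \eqref{ceiling} is trivial for $t=0$, so let $t>0$ and again assume $\rho>0$. By Assumption~\ref{a1},
\[
\ell(\xi_\zeta)-\ell(\xi^*)=\zeta W-\zeta^2/2+o_P(1).
\]
By Le Cam's lemmas, $\PP_\zeta$ is contiguous to $\PP_0$, and $W\Rightarrow\mathrm N(\zeta,1)$ under $\PP_\zeta$. Fix $\varepsilon>0$, and put $\hat u=u(\hat\omega)$ and $S'=S+\sqrt S$. For $|\zeta|\le S$, the preceding proof shows that the event in \eqref{ceiling} is contained in
\[
F_\zeta=\{|W+t_n\hat u^\gamma-\zeta|\le z_\circ\hat u+\varepsilon\},
\]
up to an event of vanishing $\PP_0$-probability, and hence of vanishing $\PP_\zeta$-probability. Its $\PP_\zeta$-probability is therefore at most
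\[
\E_0\big[e^{\zeta W-\zeta^2/2}\,\mathbf 1_{F_\zeta}\mathbf 1\{|W|\le S'\}\big]+2\Phi(-\sqrt S)+o(1).
\]
The $o(1)$ terms are bounded, so they may be integrated over $|\zeta|\le S$. Whatever the value of $\hat u$,
\[
\int_\R e^{\zeta W-\zeta^2/2}\mathbf 1_{F_\zeta}\,d\zeta=\frac1{\varphi(W)}\int_\R\varphi(\zeta-W)\mathbf 1_{F_\zeta}\,d\zeta\le\frac{M(t_n)+\varepsilon}{\varphi(W)} .
\]
Since $\E_0[\mathbf 1\{|W|\le S'\}/\varphi(W)]\to2S'$, the upper limit in $n$ of the average is at most
\[
(1+S^{-1/2})\{M(t)+\varepsilon\}+2\Phi(-\sqrt S).
\]
Let $\varepsilon\to0$ and $S\to\infty$ to obtain \eqref{ceiling}.

Conversely, let $t<\infty$ and $\omega=\omega_*/u^2$. By contiguity, \eqref{ends} holds under each $\PP_\zeta$, so the coverage tends to $C_t(u)$ for every $\zeta$. A maximizing $u$ gives equality when $t>0$, and $u=1$ gives $1-\alpha$ when $t=0$. For the corollary, note that $C_t(1)<1-\alpha$ when $t>0$. Also, when $\kappa=0$ and $b_n=1$, \eqref{defs} gives $t_n=|\rho|\sqrt{v_*}/(\sigma^2\sqrt{n\omega_*^3})$.
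\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
At $\omega=1$ we have $\epsilon_\omega=1/(n\lambda)=o(s_n)$. By Lemma~\ref{lem:disp}, a local fit exists, and its center satisfies $\hat\xi\overset P\to\xi^*$ and $h(\hat\xi)=h(\xi^*)+s_n\{W+o_P(1)\}$. The denominator of $\hat\omega$ is invariant under reparametrization. Evaluating it in the chart and using \eqref{outer} gives $\{\sigma^2+o_P(1)\}/(n\lambda)$. The numerator is $\{v_*+o_P(1)\}/n$. Hence $\hat\omega/\omega_*\overset P\to1$ and $n\hat\omega\overset P\to\infty$.

Since $\eta_{\hat\tau}=\hat\eta+O_P(1/n)$, Proposition~\ref{prop:center} shows that the endpoints are $h(\xi^*)+s_n\{W\pm z_\circ+o_P(1)\}$. The conclusion follows by contiguity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
\emph{The chart.} At the truth, where $w=0$, a tangent vector $(\dot\pi,\dot a,\dot w)$ defines the functional
\[
\Lambda(f)=\sum_k\{\dot\pi_kf(a_k^*)+\pi_k^*\dot a_kf'(a_k^*)+\tfrac12\pi_k^*\dot w_kf''(a_k^*)\}.
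\]
It satisfies $\Lambda(1)=0$ and $\Lambda(y^j)=\dot\xi_j$. By Hermite interpolation, $\Lambda$ vanishes on all polynomials of degree at most $J$ only if the tangent vector is zero. So \eqref{chart} is a local diffeomorphism, and it does not involve $\Delta$. The vector with $\dot\xi=e_J$ corresponds to $\Lambda(f)=\sum_k\operatorname{Res}_{a_k^*}(f/P^\nu)$, because this functional vanishes on degrees below $J$ and equals one on $y^J$. Reading off coefficients at $\xi^*$,
\begin{equation}\label{tangent}
\partial\pi_k/\partial\xi_J=c_k,\qquad\text{and, when }\nu=2,\qquad\partial a_k/\partial\xi_J=d_k/\pi_k^* .
\end{equation}

\emph{The likelihood.} Let $f=f(x;\xi,\Delta)$ be the mixture density divided by $\varphi(x)$. The logarithm of each component density divided by $\varphi$ is $O\{|\Delta|(1+x^2)\}$, and differentiation in $(\xi,\Delta)$ brings down polynomials in $x$. So for any $\varepsilon>0$ and all small $|\Delta|$, the derivatives of $f$ and $1/f$ up to a fixed order are bounded by $\cE(x)=Ce^{\varepsilon x^2}$, uniformly on $\cN$. We take $\varepsilon$ small enough that all moments of $\cE$ used below are bounded.

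Let $\He_j$ be the Hermite polynomials, so that $(-\partial_x)^j\varphi=\He_j\varphi$ and $\int\He_j\He_l\,\varphi=j!\,\mathbf 1\{j=l\}$. On a normal density, differentiation in the mean acts as $-\partial_x$, and differentiation in the variance acts as $\partial_x^2/2$. Hence the $j$th Taylor coefficient of $f$ in $\Delta$ is $\xi_j\He_j/j!$ for every $j$. In particular,
\begin{equation}\label{taylor}
f=1+\sum_{j=1}^J\Delta^j\xi_j\He_j/j!+\Delta^{J+1}\tilde f,
\end{equation}
where $\tilde f$ and its $\xi$-derivatives of fixed order are $O(\cE)$. The rescaled scores therefore satisfy
\begin{equation}\label{score}
(D^{-1}\nabla\log f)_j=\He_j/\sqrt{j!}+\Delta\,\tilde s_j(x;\xi,\Delta),
\end{equation}
where $\tilde s_j$ and its $\xi$-gradient are bounded by an envelope of the same form. The law of large numbers gives \eqref{outer}. The score has mean zero at $\xi^*$, so Lyapunov's theorem gives $G_n\Rightarrow\mathrm N(0,I)$.

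Since $\nabla^2\log f=\nabla^2f/f-(\nabla\log f)(\nabla\log f)^\top$, Assumption~\ref{a1} follows once we show that
\begin{equation}\label{hess}
\sup_{\cN}\Big\|n^{-1}\sum_i(\nabla^2f/f)(X_i)\Big\|=o_P(\Delta^{2J}).
\end{equation}
We use a standard maximal inequality. If a class of functions is Lipschitz in $\xi\in\cN$, and its envelope and Lipschitz constant are bounded in $L^2$, then its empirical process has bounded expected supremum \citep[Example~19.7 and Corollary~19.35]{vdv}. By \eqref{taylor}, $\nabla^2f/f=\Delta^{J+1}\nabla^2\tilde f/f$. The centered part of the average in \eqref{hess} is thus $O_P(\Delta^{J+1}n^{-1/2})=o_P(\Delta^{2J})$.

Its mean is $\int(\nabla^2f)(f_*/f)\varphi$, where $f_*=f(\cdot;\xi^*,\Delta)$. Expand this integral in $\Delta$. The $j$th coefficient of $\nabla^2f$ is a multiple of $\He_j$, and it vanishes for $j\le J$. The $l$th coefficient of $f_*/f$ is a polynomial of degree at most $l$. Their product integrates to zero unless $l\ge j\ge J+1$. So the mean is $O(\Delta^{2J+2})$ uniformly on $\cN$, which proves \eqref{hess}. The values of $\sigma$ and $\rho$ follow from \eqref{tangent}.

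Equation \eqref{taylor} also bounds the $\chi^2$ divergence between $\xi^*$ and $\xi^*+\varepsilon e_J$ by $C\varepsilon^2\Delta^{2J}$. When $c_k\neq0$, consistent estimation of $\pi_k$ on $\cN$ thus requires $n\Delta^{2J}\to\infty$, as stated under Table~\ref{tab}.

\emph{The fits.} The natural parameters are smooth functions of $(\pi,\Delta a,\Delta^2w)$. They converge in $C^1(\cN)$ to those of the mixture with weights $\pi(\xi)$ and all components $\mathrm N(0,1)$. The responsibilities satisfy $r_{ik}(\xi)=\pi_k(\xi)+O\{\Delta\cE(X_i)\}$. Hence $n^{-1}\sum_ir_{ik}(\xi)(1,X_i,X_i^2)\to\pi_k(\xi)(1,0,1)$ uniformly in probability, which proves \eqref{E}.

The complete-data Jeffreys density is $\prod_k\pi_k^{-1/2+(\nu-1)/2}$ times a function of the component parameters. So $R\circ\eta_\infty=(\alpha_0-\nu/2)\sum_k\log\pi_k+\text{const}$. Proposition~\ref{prop:E} and \eqref{tangent} give the last row of Table~\ref{tab}.

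For the location model we use an exact identity. Put $N_k=\omega\sum_ir_{ik}$ and
\[
F(x)=\exp\Big\{\psi(\alpha_0+x)-\frac1{2(\beta_0+x)}\Big\},
\]
where $\psi$ is the digamma function. The global update is $\mathrm{Dir}(\alpha_0+N_1,\dots,\alpha_0+N_K)$ for the weights, and normal with variance $1/(\beta_0+N_k)$ for each mean. So $(\pi,\mu)$ is the center of a fit if and only if
\[
\pi_k\propto F(N_k),\qquad\omega\sum_ir_{ik}(X_i-\mu_k)=\beta_0(\mu_k-m_0)\qquad(k=1,\dots,K).
\]
Now $\omega\nabla\ell=\sum_kN_k\nabla\log\pi_k+\omega\sum_{i,k}r_{ik}(X_i-\mu_k)\nabla\mu_k$. These conditions are therefore equivalent to $\omega\nabla\ell+Q_\omega=0$, with
\begin{equation}\label{Q}
Q_\omega=\sum_k\{F(N_k)-N_k\}\nabla\log\pi_k-\beta_0\Delta\sum_k(\Delta a_k-m_0)\nabla a_k .
\end{equation}
From $e^{\psi(x)}=x-\frac12+\frac1{24x}+O(x^{-2})$ we get $F(x)-x=\alpha_0-1+O(1/x)$. When $\alpha_0=1$ and $\beta_0=0$, we get $F(x)-x=-1/(12x)+O(x^{-2})$. Since $N_k/N=\pi_k+o_P(1)$ uniformly, \eqref{Q} and \eqref{tangent} give the first four rows. In the second and third rows, $\uN b_n\to\infty$ makes the $O(1/N)$ term negligible. Finally, the beta marginal of a fit has mean $\pi_k+O(1/N)$, and its normal approximation gives Assumption~\ref{a2}(b).
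\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write $\theta=(\pi,\mu)$, and let $\theta^*$ be the truth. Put $d_H^2(\theta)=\int(\sqrt{p_\theta}-\sqrt{p_{\theta^*}})^2$ and $L_n=2\sqrt{\log n}$. We work on the event $\max_i|X_i|\le L_n$, whose probability tends to one. Fitted means are convex combinations of $m_0$ and the data, so they lie in $[-L_n,L_n]$. We first establish three estimates.

\emph{A likelihood bound.} With probability tending to one,
\begin{equation}\label{lik}
\ell(\theta)-\ell(\theta^*)\le-\tfrac n2d_H^2(\theta)+C\log n\qquad\text{whenever }\max_k|\mu_k|\le L_n .
\end{equation}
To see this, round the means to multiples of $n^{-2}$. Round the weights up to positive multiples of $n^{-2}$ and renormalize. The result $\theta'$ ranges over at most $n^{5K}$ points and satisfies $\ell(\theta)\le\ell(\theta')+1$ and $d_H^2(\theta')\ge d_H^2(\theta)/2-Cn^{-2}$. Also $\E e^{\{\ell(\theta')-\ell(\theta^*)\}/2}\le e^{-nd_H^2(\theta')/2}$. Markov's inequality and a union bound give \eqref{lik}.

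\emph{A separation bound.} For any $\theta$, let $\xi_j=\sum_k\pi_k(\mu_k/\Delta)^j$, so that $\E_\theta\He_j=\Delta^j\xi_j$. By Cauchy--Schwarz,
\[
\Delta^j|\xi_j-\xi_j^*|\le C(1+\max_k|\mu_k|)^jd_H(\theta).
\]
Two probability measures with at most $K$ atoms and the same first $2K-1$ moments coincide. Hence $\theta$ lies in the chart if and only if its moment vector lies in $\cN$. Consequently,
\begin{equation}\label{sep}
d_H^2(\theta)\ge c\lambda(1+\max_k|\mu_k|)^{-2J}\qquad\text{for }\theta\notin\theta_n(\cN).
\end{equation}

\emph{The ELBO.} Consider global factors $\mathrm{Dir}(\alpha_0+N_1,\dots,\alpha_0+N_K)$ and $\mathrm N(\mu_k,1/(\beta_0+N_k))$, with arbitrary $N_k\ge0$ summing to $N$, together with the optimal latent factors. Every fit has this form. The center has weights $\pi_k\propto F(N_k)$, and
\[
\ELBO_\omega=\omega\ell(\theta)+N\Big\{\log\sum_kF(N_k)-\psi(K\alpha_0+N)\Big\}-\KL(q_\theta\,\|\,p_0)\le\omega\ell(\theta),
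\]
where the inequality uses $\sum_k\exp(\E_q\log\pi_k)\le1$.

Suppose the ratios $N_k/N$ are bounded below. Then $\sum_kF(N_k)=N+K(\alpha_0-1)+O(1/N)$. Up to functions of $N$ and $O(1/N)$ errors, Stirling's formula gives $-(\alpha_0-\frac12)\sum_k\log\pi_k$ for the Dirichlet part of the divergence. The normal part is $\frac12\sum_k\{\log\pi_k+\beta_0(\mu_k-m_0)^2\}$. Thus
\begin{equation}\label{elbo}
\ELBO_\omega=\omega\ell(\theta)+R(\theta)+\chi_N+O(1/N),\qquad R(\theta)=(\alpha_0-1)\sum_k\log\pi_k-\frac{\beta_0}2\sum_k(\mu_k-m_0)^2,
\end{equation}
where $\chi_N=O(\log N)$ depends only on $N$. For large $N$, every point of $\theta_n(\cN)$ is the center of such a distribution. Indeed, $F$ is continuous, increasing and unbounded, so we can take $N_k=F^{-1}(x\pi_k)$ and choose $x$ to make the sum equal to $N$.

\emph{Proof of (ii).} Compare a maximizer, with center $\hat\theta$, to the distribution centered at $\theta^*$. This gives $\omega\ell(\hat\theta)\ge\omega\ell(\theta^*)-C\log n$. By \eqref{lik}, $d_H^2(\hat\theta)\le C(\log n)/(n\omega)=o\{\lambda/(\log n)^J\}$. By \eqref{sep}, the maximizer is local.

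\emph{Proof of (iii).} Restrict to events of probability tending to one on which \eqref{lik} holds, $\|G_n\|\le\sqrt{n\lambda}$, and the supremum in Assumption~\ref{a1} is at most $1/2$. We show that the claim holds on these events for all large $n$. Otherwise there is a sequence of data sets, fractions in $\Omega_n$ and nonlocal maximizers whose weight intervals all cover.

By Chebyshev's inequality, each beta interval lies within $O(N^{-1/2})$ of its mean. So $N_k/N\to\pi_k^*$ and $\hat\pi\to\pi^*$. By \eqref{elbo},
\begin{equation}\label{compare}
\omega\{\ell(\hat\theta)-\ell(\theta)\}\ge R(\theta)-R(\hat\theta)-o(1)\qquad\text{for all }\theta\in\theta_n(\cN).
\end{equation}
Take $\theta=\theta^*$. As $R(\hat\theta)$ is bounded above, \eqref{lik} gives $d_H^2(\hat\theta)\le C/N+C(\log n)/n\to0$. The fitted mixture therefore converges to $\mathrm N(0,1)$. By characteristic functions, its mixing measure converges to the point mass at zero. The weights are bounded below, so every $\hat\mu_k\to0$, and $R(\hat\theta)-R(\theta^*)\to0$. Along a subsequence, one of two cases occurs.

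If $N\lambda$ is bounded away from zero, apply \eqref{compare} at $\theta^*$ and \eqref{lik} once more. They give $d_H^2(\hat\theta)\le o(1/N)+C(\log n)/n=o(\lambda)$. The fitted means are bounded, so this contradicts \eqref{sep}.

If $N\lambda\to0$, take $\theta=\theta_n(\xi^*+\varepsilon e_J)$. Since $\delta_J(\xi^*)\ne0$, a small fixed $\varepsilon$ of suitable sign makes the right side of \eqref{compare} converge to a positive number. But $|\ell(\theta)-\ell(\theta^*)|\le Cn\lambda$, so by \eqref{lik} the left side is at most $C\omega(\log n+n\lambda)\le CN\lambda\to0$. This is again a contradiction.

\emph{Proof of (i).} Moving means from outside $[-L_n,L_n]$ to the nearest endpoint increases the likelihood, and the resulting parameter is still outside the chart. By \eqref{lik} and \eqref{sep}, the ratio $e^{\ell(\theta)-\ell(\theta^*)}$ is therefore smaller than every power of $1/n$, uniformly outside $\theta_n(\cN)$.

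In the chart the prior density is $\Delta^K\varpi_n(\xi)$, where $\varpi_n$ converges uniformly to a positive continuous function. Put $y=\sqrt nD(\xi-\xi^*)$. The set $\|y\|\le1$ has prior mass at least $n^{-C}$, and $\ell-\ell(\xi^*)=O_P(1)$ on it. So the posterior mass of $\cN$ tends to one. On $\cN$ the posterior density of $y$ is proportional to
\[
\varpi_n(\xi)\exp\big[G_n^\top y-\{1+o_P(1)\}\|y\|^2/2\big],
\]
with a uniform error. By dominated convergence, its total variation distance from $\mathrm N(G_n,I)$ tends to zero in probability. The delta method gives the endpoints $h(\xi^*)+s_n\{W\pm z_\circ+o_P(1)\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Let $m=n/2$. Let $P^1$, $P^2$ and $P^b$ be the empirical measures of the two halves and of one resample of the second half. Apply the maximal inequality used for \eqref{hess} to $P^1$ and $P^2$, and conditionally to $P^b$. It shows that the log-likelihoods $\ell^1$ and $\ell^b$ both satisfy the Hessian condition of Assumption~\ref{a1} with $m$ in place of $n$, and that their rescaled scores at $\xi^*$ are $O_P(1)$. Together with \eqref{score}, it also gives, uniformly on $\cN$,
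\[
m^{-1/2}D^{-1}(\nabla\ell^b-\nabla\ell^1)=U+O_P(\Delta),\qquad U_j=\sqrt m\,(P^b-P^1)\He_j/\sqrt{j!}.
\]
For both samples, \eqref{Q} equals $\nabla(R\circ\theta_n)+O_P\{1/(m\omega)\}$, and $\nabla(R\circ\theta_n)$ is uniformly Lipschitz. Since $\epsilon_\omega\asymp1/(n\lambda^2)\to0$, the proof of Lemma~\ref{lem:disp} shows that local centers $\xi^1$ and $\xi^b$ exist and converge to $\xi^*$.

Subtract their fixed point equations, and put $y=\sqrt mD(\xi^b-\xi^1)$. This gives
\[
\{I+o_P(1)\}y=U+o_P(1)+O_P\Big(\frac{\|y\|+(n\lambda)^{-1/2}}{n\lambda^2}\Big),
\]
so $y=U+o_P(1)$. Hence $\pi_k(\xi^b)-\pi_k(\xi^1)=c_k(m\lambda)^{-1/2}\{U_J+o_P(1)\}$. The resampled interval has half-width $|c_k|(m\lambda)^{-1/2}\{z_\circ u+o_P(1)\}$. The posterior mean from the first half differs from $\pi_k(\xi^1)$ by $O_P\{1/(m\lambda)\}$, which is negligible.

Finally, split $P^b-P^1=(P^2-P^1)+(P^b-P^2)$. The first part of $U_J$ converges in law to $\sqrt2\,G$. Given the data, the second part is asymptotically standard normal. The conditional probability of coverage therefore has the stated limit, and $\hat c$ differs from it by $O_P(B^{-1/2})$.
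\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Alquier and Ridgway(2020)]{ar} Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48.
\bibitem[arXiv:2612.16309(2026)]{wl} arXiv:2612.16309 (2026). Weak limits and phase transitions in variational inference for mixture models. Preprint.
\bibitem[Asuncion et al.(2009)]{asu} Asuncion, A., Welling, M., Smyth, P. and Teh, Y. W. (2009). On smoothing and inference for topic models. \emph{UAI}.
\bibitem[Avella Medina et al.(2022)]{am} Avella Medina, M., Montiel Olea, J. L., Rush, C. and Velez, A. (2022). On the robustness to misspecification of $\alpha$-posteriors and their variational approximations. \emph{J. Mach. Learn. Res.} 23.
\bibitem[Dempster et al.(1977)]{dlr} Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39.
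\bibitem[Giordano et al.(2018)]{gbj} Giordano, R., Broderick, T. and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. \emph{J. Mach. Learn. Res.} 19.
\bibitem[Han and Yang(2019)]{hy} Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.
\bibitem[Hardt and Price(2015)]{hp} Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. \emph{STOC}.
\bibitem[Heinrich and Kahn(2018)]{hk} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.
\bibitem[Lindley(1980)]{lin} Lindley, D. V. (1980). Approximate Bayesian methods. \emph{Trabajos de Estad\'istica y de Investigaci\'on Operativa} 31.
\bibitem[Liu and Li(2025)]{ll} Liu, J. and Li, M. (2025). Bend to mend: Toward trustworthy variational Bayes with valid uncertainty quantification. arXiv:2512.22655.
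\bibitem[Nguyen et al.(2026)]{ngu} Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.
\bibitem[Ray et al.(2026)]{ray} Ray, R., Avella Medina, M. and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.
\bibitem[Sugasawa(2026)]{sug} Sugasawa, S. (2026). Fast calibration of generalized posteriors via Dirichlet reweighting. arXiv:2610.35187.
\bibitem[Syring and Martin(2019)]{sm} Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. \emph{Biometrika} 106.
\bibitem[Tanaka(2026)]{tan} Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wang and Titterington(2005)]{wt} Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. \emph{AISTATS}.
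\bibitem[Watanabe and Watanabe(2006)]{ww} Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. \emph{J. Mach. Learn. Res.} 7.
\bibitem[Westling and McCormick(2019)]{wm} Westling, T. and McCormick, T. H. (2019). Beyond prediction: A framework for inference with variational approximations in mixture models. \emph{J. Comput. Graph. Statist.} 28.
\bibitem[Wu and Yang(2020)]{wy} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\bibitem[Yang et al.(2020)]{ypb} Yang, Y., Pati, D. and Bhattacharya, A. (2020). $\alpha$-variational inference with statistical guarantees. \emph{Ann. Statist.} 48.
\bibitem[Zhang and Randrianarisoa(2026)]{zr} Zhang, I. and Randrianarisoa, T. (2026). The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132.
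\end{thebibliography}

\end{document}
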